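\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tv}{\stackrel{TV}{\longrightarrow}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}

\begin{center}
{\LARGE\bf Total variation limits for ratios of random sums from singular
distributions, with a critical dimension for the sample dispersion}

\vspace{0.6cm}
{\bf Claude. Autonomous unpublished manuscript}
\end{center}

\vspace{0.6cm}

\textbf{Abstract:} Let $X_1,X_2,\ldots$ be independent positive random
variables with a common distribution $F$ that is of Pareto-type or has a
finite fourth moment. Their normalized sums converge in total variation to
a stable law only if some convolution power of $F$ has an absolutely
continuous part. We show that the usual empirical risk measures need much
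less.

The normalized sample dispersion converges in total variation as soon as
$F$ is not carried by a set of Hausdorff dimension at most $1/3$, and the
constant $1/3$ is best possible. For the ratio of the sum of squares to
the square of the sum, and for the sample coefficient of variation, we
prove the same with the constant $5/12$. The best constant for these two
lies in $[1/3,5/12]$ and is not determined here. The results extend to
independent random sample sizes. The constant $5/12$ also works for
Student's statistic of real observations with mean zero and finite
variance.

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.)
with distribution $F$ and moments $\mu_\beta:=\E X_1^\beta$. They are
positive unless stated otherwise. Put $S_n:=\sum_{i\le n}X_i$ and
$Q_n:=\sum_{i\le n}X_i^2$, and define:
\begin{equation*}
T_n:=\frac{Q_n}{S_n^2},\qquad C_n:=\frac{Q_n}{S_n},\qquad
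V_n:=\sqrt{nT_n-1},\qquad D_n:=C_n-\frac{S_n}{n}.
\end{equation*}
Thus $V_n$ is the \textit{sample coefficient of variation} and $D_n$ is
the \textit{sample dispersion}. In insurance, $n$ is replaced by the value
$N(t)$ of a counting process independent of the $X_i$'s, and the
statistics are set to $0$ if $N(t)=0$.

Suppose that $F$ is of \textit{Pareto-type} with index $\alpha>0$, meaning
that $1-F$ is regularly varying with index $-\alpha$, or that
$\mu_4<\infty$. The weak limits of these statistics were found by
Albrecher and Teugels~\cite{AT} and, for random sample sizes, by
Ladoucette and Teugels~\cite{LT}. Omey~\cite{Omey} completed the boundary
cases; see also~\cite{ALT}. A weak limit approximates the probabilities of
intervals. We ask when the approximation holds uniformly over all Borel
sets, that is, \textit{in total variation}.

For sums, the answer goes back to Prokhorov~\cite{Pro}; see Chapter~4 of
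Ibragimov and Linnik~\cite{IL} for stable limits. It is necessary and
sufficient that some $S_n$ has an absolutely continuous part. The
classical results on smooth functions of sample moments, such as those of
Bhattacharya and Ghosh~\cite{BG}, likewise use an absolutely continuous
component to reach all Borel sets. For the statistics above, we find that
a condition on the dimension of $F$ is enough. Write:
\begin{equation*}
\dim F:=\inf\{\dim_H E:\ E\text{ is a Borel set with }F(E)=1\}
\end{equation*}
where $\dim_H$ is Hausdorff dimension. Under the above tail assumption,
and with suitable centering and scaling, we prove the following.
\begin{itemize}
\item If $\dim F>1/3$, then $C_n$ and $D_n$ converge in total variation
(Theorem~\ref{thD}).
\item If $\dim F>5/12$, then so do $T_n$ and $V_n$ (Theorem~\ref{thV}).
\item For every $\alpha$ there is an $F$ with $\dim F=1/3$ for which all
four statistics are singular at every sample size
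(Theorem~\ref{thsharp}).
\end{itemize}
All four statistics also converge in total variation if $F$ has an Ahlfors
regular component of any positive dimension, such as a classical Cantor
law. Theorem~\ref{tht} treats Student's statistic.

The smoothing comes from the division. Theorem~\ref{thsharp} also provides
distributions covered by both positive results for which $S_n$, $Q_n$ and
the sample variance are singular for every $n$. This is the source of the
main difficulty: the normalized ratios usually become linear as
$n\rightarrow\infty$, so the terms that produce the smoothing disappear in
the limit.

We rely on several results and ideas from fractal geometry. The dimension
of $(S_n,Q_n)$ is bounded below by a theorem of Orponen, Puliatti and
Py\"or\"al\"a~\cite{OPP}, which rests on the Furstenberg set theorem of
Ren and Wang~\cite{RW}. An algebraic identity turns the sample dispersion
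into a radial projection, to which we adapt the $L^2$ argument of
Orponen~\cite{Orad}. The identity straightens parabolas by the same kind
of change of variables as in~\cite{Opar,OPP}. For $T_n$ we follow the
approach to distance sets of Mattila~\cite{Mat} and of Guth, Iosevich, Ou
and Wang~\cite{GIOW}. The removal of bad directions, the use of decoupling
and the exponent $5/4$ come from the latter paper. In both cases we need
estimates that stay uniform as the map degenerates to a linear one, and we
prove these in full.

Section~\ref{prel} collects the tools. Section~\ref{main} contains the
uniform estimates and a general limit theorem, which is applied to the
risk measures in Section~\ref{appl}. Section~\ref{ccl} concludes.

\section{Preliminaries}\label{prel}

We write $\|\cdot\|$ for the total variation norm, and $\tv$ and $\cd$ for
convergence in that norm and in distribution. The relation $f\lesssim g$
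means $f\le Cg$ for a constant $C$, and $f\asymp g$ means
$f\lesssim g\lesssim f$. Positive constants $c,C$ may change from line to
line. The closed disc with center $z$ and radius $r$ is $B(z,r)$, and
$\hat\sigma(w):=\int e^{\ii w\cdot z}\,d\sigma(z)$. In this section and
the next, $F$ may be any distribution on $\R$.

Let $G$ be the law of $(X_1,X_1^2)$. With the dimension of a planar law
defined as above, put:
\begin{equation*}
\Delta(F):=\sup_{q\ge1}\dim G^{*q}.
\end{equation*}
A measure $\lambda$ is \textit{$u$-Frostman} if it is nonzero, has compact
support and satisfies $\lambda(B(z,r))\lesssim r^u$ for all $z$ and $r$. A
law of dimension greater than $u$ dominates a $u$-Frostman measure, and a
law that dominates one has dimension at least $u$ (e.g.\ Chapter~10 of
Falconer~\cite{Fal}). If also $\lambda(B(z,r))\gtrsim r^u$ for $z$ in the
support and $r\le1$, with $u>0$, then $\lambda$ is \textit{Ahlfors
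regular}.

We use three deep results.
\begin{itemize}
\item[(R1)] (Orponen, Puliatti and Py\"or\"al\"a~\cite{OPP}.) Let $\lambda$
be $s$-Frostman on $\{(x,x^2):|x|\le1\}$, with $0<s\le1$. For each
$0\le u<\min(3s,1+s)$ there is $p\ge1$ such that
$\int_{|w|\le R}|\hat\lambda|^p\lesssim R^{2-u}$ for $R\ge1$.
\item[(R2)] (Algom and Orponen~\cite{AO}.) If this $\lambda$ is Ahlfors
regular, the same holds for each $u<2$.
\item[(R3)] (Bourgain and Demeter~\cite{BD}, Theorem~2.2.) Let $J\ge1$ and
let the points $\theta_l\in[-3,3]$ be $1/J$-separated. For each
$\epsilon>0$, the average of
$|\sum_l c_le^{\ii(\theta_l\xi_1+\theta_l^2\xi_2)}|^6$ over any square of
side $J^2$ is at most $C_\epsilon J^\epsilon(\sum_l|c_l|^2)^3$.
\end{itemize}

\begin{lemma}\label{ldim}
We have $\Delta(F)\ge\min(3\dim F,\,1+\dim F)$. If $F$ dominates an
Ahlfors regular measure, then $\Delta(F)=2$.
\end{lemma}

\begin{proof}
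For $0<s<\dim F$, the law $G$ dominates an $s$-Frostman measure $\lambda$.
Rescaling $X_1$ acts linearly on $G$, so we may assume that (R1) applies.
For an integer $q\ge p$ and $r\le1$, Esseen's concentration inequality
gives:
\begin{equation*}
\lambda^{*q}(B(z,r))\lesssim r^2\int_{|w|\le1/r}|\hat\lambda|^q\lesssim r^u.
\end{equation*}
Hence $\dim G^{*q}\ge u$. For the second claim, use (R2) instead.
\end{proof}

We say that \textit{Condition (A)} holds if there are regularly varying
sequences $A_n,B_n\gtrsim\sqrt n$ and vectors $z_n$ such that:
\begin{equation}\label{condA}
\zeta_n:=\left(\frac{S_n}{A_n},\frac{Q_n}{B_n}\right)-z_n\cd\zeta
\end{equation}
where $\zeta$ is not concentrated on a line. The next lemma is a form of
the local limit theorem of Stone~\cite{Sto}.

\begin{lemma}\label{lstone}
Assume Condition (A) and that $F$ is not purely atomic. Then $\zeta$ has a
density and $\sup_zG^{*n}(B(z,1))\lesssim(A_nB_n)^{-1}$. If $\xi$ is an
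independent vector whose characteristic function has compact support, then
$\zeta_n+\xi/\sqrt n\tv\zeta$.
\end{lemma}

\begin{proof}
Put $H_n:=\mathrm{diag}(A_n,B_n)$. For some $r>0$, the characteristic
function of $\zeta$ has modulus less than $1$ on $r/2\le|w|\le r$. So for
all $l\ge l_0$, say, we have $|\hat G(H_l^{-1}w)|^l\le e^{-c}$ on this
annulus, and $H_{l+1}H_l^{-1}$ has operator norm at most $2$. Choose
$\delta>0$ such that $|v|\le\delta$ implies $|H_{l_0}v|\le r$.

Let $n>l_0$, $|w|>r$ and $v:=H_n^{-1}w$, with $|v|\le\delta$. Take the
largest $l\in[l_0,n)$ with $|H_lv|\le r$. Then $|H_lv|\ge r/2$, whence
$|\hat G(v)|^n\le e^{-cn/l}$. Potter's bounds give $|w|\le C(n/l)^C$.
Therefore:
\begin{equation}\label{chf}
|\hat G(H_n^{-1}w)|^n\le Ce^{-c|w|^c}\quad\text{whenever}\quad|H_n^{-1}w|\le\delta.
\end{equation}
The first two claims follow by Fourier inversion and Esseen's inequality.

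The characteristic function of $\zeta_n+\xi/\sqrt n$ vanishes outside a
disc of radius $O(\sqrt n)$, on which $H_n^{-1}w$ is bounded. Since $F$ is
not purely atomic, $|\hat G(v)|<1$ for $v\ne0$. On the part of the disc
where $|H_n^{-1}w|>\delta$, the characteristic function is thus
exponentially small in $n$. By~(\ref{chf}) it converges in $L^1$, so the
densities converge pointwise and Scheff\'e's lemma applies.
\end{proof}

\begin{lemma}\label{lmap}
Let $Y_n\tv Y$, where $Y$ has a density on $\R$ or $\R^2$.
\begin{itemize}
\item[$(a)$] Let real functions $g_n$ converge to $g$ locally in $C^1$ on
an open set that carries $Y$ and on which $\nabla g\ne0$. Then $g(Y)$ has
a density and $g_n(Y_n)\tv g(Y)$.
\item[$(b)$] Let $Y$ be real and let $N(t)$ be independent of $(Y_n)$,
with $N(t)/t\cd\Lambda>0$. Suppose that $u(t,n)\rightarrow u(\lambda)>0$
whenever $t\rightarrow\infty$ and $n/t\rightarrow\lambda\in(0,\infty)$.
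Then $u(t,N(t))\,Y_{N(t)}\tv u(\Lambda)Y$, with $\Lambda$ and $Y$
independent.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ We may replace $Y_n$ by $Y$. Approximate its density in $L^1$ by a
finite sum of continuous functions, each supported inside a box on which
one partial derivative of $g$ stays away from zero. A change of that
variable shows that the image densities converge in $L^1$.

$(b)$ By Skorokhod's representation, assume that
$N(t)/t\rightarrow\Lambda$ almost surely along a given sequence of times.
Apply $(a)$ conditionally and then use dominated convergence.
\end{proof}

We say that statistics $\Theta_n$ \textit{have a total variation limit} if
$(\Theta_n-\beta_n)/\gamma_n\tv Y$ for some $\beta_n\in\R$, $\gamma_n>0$
and some $Y$ with a density. By part $(a)$ and the convergence of types
theorem, every centering and scaling that gives a nondegenerate weak limit
then gives convergence in total variation.

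\section{Convergence in Total Variation for the Ratios}\label{main}

We first prove two analytic estimates. Fix $d\in(0,1)$ and $K\ge1$. Let
$a,b\ge10$ and put $M:=\max(a,b)$ and $m:=\min(a,b)$. Let
$\sigma_1,\ldots,\sigma_k$ be measures of mass at most $1$ on $B(0,1/k)$
such that:
\begin{equation}\label{H}
\sigma_j(B(z,r))\le Kr^2\left(1+(Mr)^{-d}\right),\qquad z\in\R^2,\ r>0.
\end{equation}
Such a measure looks like a bounded density down to the scale $1/M$ and
may be singular below it. Write $\sigma:=\sigma_1*\cdots*\sigma_k$ and
$z=(x,y)$. For a measure $\nu$ on $\R$, put
$\omega(\nu,h):=\|\nu(\cdot+h)-\nu\|$. In Theorems~\ref{th1}
and~\ref{th2}, all constants depend on $d$ and $K$ only.

Let $\phi$ be a smooth probability density supported in $B(0,1)$ and let
$\phi_r(z):=r^{-2}\phi(z/r)$. Plancherel's theorem and~(\ref{H}) give:
\begin{equation}\label{en}
\int_{|w|\le M\rho}|\hat\sigma_j|^2\lesssim\|\sigma_j*\phi_{1/(M\rho)}\|_2^2
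\le\|\sigma_j*\phi_{1/(M\rho)}\|_\infty\lesssim\rho^d,\qquad\rho\ge1.
\end{equation}

\paragraph{Case 1: Division by the sum.}

\begin{theo}\label{th1}
Let $d<1$, $k=2$, $b\le Ka$ and $|\kappa|\le K$. Let $\nu$ be the image of
$(1+x/a)^{-1}d\sigma(z)$ under:
\begin{equation*}
\Phi(z):=a\,\frac{y+b}{x+a}-\kappa x.
\end{equation*}
Then $\omega(\nu,h)\le C(M|h|)^c$ for all $h$.
\end{theo}

\begin{proof}
Note that $M\asymp a$. For two points $(x_1,y_1)$ and $(x_2,y_2)$, define:
\begin{equation*}
u_1:=y_1-\left(\frac ba+\kappa\right)x_1-\frac{\kappa x_1^2}{a},\qquad
u_2:=y_2-\left(\frac ba-\kappa\right)x_2+\frac{\kappa x_2^2}{a}.
\end{equation*}
With $x=x_1+x_2$ and $y=y_1+y_2$, we have
$a(u_1+u_2)=ay-bx+\kappa(x_2-x_1)(x+a)$. Hence:
\begin{equation}\label{id}
\Phi(x,y)=\frac{u_1+u_2}{1+(x_1+x_2)/a}+b-2\kappa x_2.
\end{equation}
Once the second point is fixed, this is a radial projection of $(x_1,u_1)$
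followed by a translation. The maps $(x_j,y_j)\mapsto(x_j,u_j)$ are
uniformly bi-Lipschitz on the strip $|x_j|\le1$. The images $\sigma_j'$ of
$\sigma_j$ therefore satisfy~(\ref{H}) and~(\ref{en}) with other
constants.

Let $\pi_v(x,u):=u-vx/a$, and let $\pi_vf$ be the density of the image of
$f(z)\,dz$ under $\pi_v$. For a sufficiently large constant $C_0$, put:
\begin{equation*}
\|f\|_*^2:=\int_{|v|\le C_0}\|\pi_vf\|_2^2\,dv
=\frac1{2\pi}\int_{|v|\le C_0}\int_\R|\hat f(-v\tau/a,\tau)|^2\,d\tau\,dv
\lesssim\int|\hat f(w)|^2\frac{a}{|w|}\,dw.
\end{equation*}
Decompose $\sigma_1'=\sum_{l\ge0}f_l$, where $f_0:=\sigma_1'*\phi_{1/a}$
and $f_l:=\sigma_1'*(\phi_{2^{-l}/a}-\phi_{2^{1-l}/a})$ for $l\ge1$. The
function $f_0$ is bounded with bounded support, so $\|f_0\|_*\lesssim1$.
For $l\ge1$ we have
$|\hat f_l(w)|\lesssim|\hat\sigma_1'(w)|\min(s,s^{-2})$ with
$s=|w|/(2^la)$. Thus~(\ref{en}) yields:
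\begin{equation*}
\|f_l\|_*\lesssim2^{-l(1-d)/2},\qquad l\ge0.
\end{equation*}
Summing the same bounds for $\sigma_2'$ shows that $\pi_v\sigma_2'$ has a
density for almost every $|v|\le C_0$, and that
$\|\sigma_2'\|_*\lesssim1$.

Define $\nu_l$ like $\nu$, with $f_l$ in the place of $\sigma_1'$. Fix
$z_2=(x_2,u_2)$ and call $v$ the fraction in~(\ref{id}). The weight
$(1+x/a)^{-1}$ equals $\partial v/\partial u_1$. Consequently the weighted
image of $f_l$ under this fraction is supported in $[-C_0,C_0]$ and has
density:
\begin{equation}\label{dens}
\int f_l\big(x_1,\,v(1+(x_1+x_2)/a)-u_2\big)\,dx_1=(\pi_vf_l)(v-\pi_vz_2).
\end{equation}
The translation in~(\ref{id}) does not change norms. Integrating over
$z_2$ and using the Cauchy--Schwarz inequality, we get
$\|\nu_l\|\le\|f_l\|_*\|\sigma_2'\|_*\lesssim2^{-l(1-d)/2}$. The series
$\sum_l\nu_l$ converges weakly to $\nu$, and hence in norm. Finally, the
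derivative of~(\ref{dens}) in $v$ has $L^1$ norm at most
$\|\partial_uf_l\|_1\lesssim2^la$. Therefore:
\begin{equation*}
\omega(\nu,h)\lesssim\sum_{l\ge0}\min\left(2^la|h|,\,2^{-l(1-d)/2}\right)
\lesssim(a|h|)^c.\qedhere
\end{equation*}
\end{proof}

\paragraph{Case 2: Division by the square of the sum.}

Here it is convenient to work with the reciprocal ratio.

\begin{theo}\label{th2}
Let $d<3/4$, $\epsilon:=(1-4d/3)/6$ and $k:=2+\lceil1/\epsilon\rceil$. Let
$\nu$ be the image of $(1+y/b)^{-1/2}d\sigma(z)$ under:
\begin{equation*}
\Phi(z):=m\,\frac{(1+x/a)^2}{1+y/b}.
\end{equation*}
Then $\omega(\nu,h)\le C(M|h|)^c$ for all $h$.
\end{theo}

\begin{proof}
Fix a smooth $\chi$ supported in $[1/2,2]$ with
$\sum_{l\in\mathbb Z}\chi(2^{-l}\tau)=1$ for $\tau>0$. For $R\ge1$, put:
\begin{equation}\label{defp}
p(v):=\int\chi\left(\frac{\tau}{MR}\right)\hat\nu(\tau)e^{-\ii\tau v}\,d\tau.
\end{equation}
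It suffices to show that $\|p\|_1\lesssim R^{-c}$. Indeed, summing over
$R=2^l$ and applying Bernstein's inequality then gives
$\omega(\nu,h)\lesssim M|h|+\sum_{l\ge0}2^{-cl}\min(1,2^lM|h|)$. From now
on, $\tau\in[MR/2,2MR]$.

\medskip\noindent\textit{Step 1: An integral over a parabola.} Define:
\begin{equation*}
\gamma(\theta):=\left(\frac{2m}{a}\Big(1+\frac\theta m\Big),\,
-\frac mb\Big(1+\frac\theta m\Big)^2\right),\qquad
\vartheta(z):=m\left(\frac{1+x/a}{1+y/b}-1\right).
\end{equation*}
On the unit disc, $|\vartheta|\le2$ and $|\nabla\Phi|\lesssim1$.
Completing the square gives:
\begin{equation}\label{square}
\gamma(\theta)\cdot z+m-\frac{\theta^2}{m}
=\Phi(z)-\frac{1+y/b}{m}\,(\theta-\vartheta(z))^2.
\end{equation}
For a finite union $E$ of intervals, put:
\begin{equation*}
g_E(\tau):=e^{\ii\pi/4}\sqrt{\frac{\tau}{\pi m}}
\int_Ee^{\ii\tau(m-\theta^2/m)}\,\hat\sigma(\tau\gamma(\theta))\,d\theta
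\end{equation*}
where integrals over half-lines are improper. Fresnel's integral
and~(\ref{square}) show that $\hat\nu(\tau)=g_\R(\tau)$. Let $p_E$ be
given by~(\ref{defp}) with $g_E$ in the place of $\hat\nu$.

We claim that for every interval $I$, bounded or not:
\begin{equation}\label{loc}
\|p_I\|_1\lesssim\int\frac{d\sigma(z)}{1+\sqrt R\,\mathrm{dist}(\vartheta(z),I)}.
\end{equation}
To see this, set $s:=\tau/(MR)$ and substitute
$v=\sqrt{MR(1+y/b)/m}\,(\theta-\vartheta(z))$, which maps $I$ to an
interval $I'$. The point $z$ contributes
$e^{\ii\tau\Phi(z)}\sqrt s\int_{I'}e^{-\ii sv^2}dv$ to $g_I$, times a
bounded factor that does not depend on $s$. For $D\ge0$, a rotation of the
contour gives:
\begin{equation*}
\int_D^\infty e^{-\ii sv^2}dv=e^{-\ii sD^2-\ii\pi/4}
\int_0^\infty\exp\left(-sr^2-2e^{\ii\pi/4}sDr\right)dr.
\end{equation*}
The last integral and its derivative in $s$ are $O(1/(1+D))$ on $[1/2,2]$.
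After multiplication by $\sqrt s\,\chi(s)$, its Fourier transform
therefore has $L^1$ norm $O(1/(1+D))$. Modulations and dilations in $s$ do
not change this norm. The integral over $I'$ is a signed sum of at most
two such tails with $D\ge\mathrm{dist}(0,I')$, plus the integral over $\R$
if $0$ is interior to $I'$. Since $M\ge m$, this proves~(\ref{loc}). In
particular, the set $|\theta|>3$ contributes $O(R^{-1/2})$ to $\|p\|_1$.

\medskip\noindent\textit{Step 2: Flat arcs.} For $|\theta|\le3$, the
relation $ab=mM$ gives:
\begin{equation}\label{geom}
|\gamma|\asymp1,\qquad|\gamma'|\asymp\frac1m,\qquad
|\det(\gamma,\gamma')|\asymp\frac1M,\qquad
|\det(\gamma',\gamma'')|=\frac4{m^2M}.
\end{equation}
Divide $[-3,3]$ into $J:=\lceil\sqrt{R/m}\,\rceil\le2\sqrt R$ equal
intervals $I_i$. Let $e_i$ be the unit tangent to $\gamma$ at the midpoint
of $I_i$. Let $U_i$ be the rectangle centered at $0$ with length $MJ$ in
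the direction $e_i$ and width $1$. By~(\ref{geom}), the angle between
$e_i$ and $e_{i'}$ is comparable to $|i-i'|/(MJ)$. The arc
$\tau\gamma(I_i)$ has length $O(\tau/(mJ))=O(MJ)$ and deviates from its
tangent by $O(\tau/(mMJ^2))=O(1)$. It thus lies in a translate of $CU_i$.
Put:
\begin{equation*}
\psi:=|\hat\sigma_1|^2+|\hat\sigma_2|^2,\qquad W_i:=\int_{U_i}\psi.
\end{equation*}

The integral of $\psi$ over any translate of $U_i$ is $O(W_i)$. Indeed,
the product tent function on $U_i$ has a nonnegative Fourier transform,
and $\psi$ is the transform of a positive measure. So the integral of
$\psi$ against a translated tent is largest when the translation is zero.
Moreover, $\psi\lesssim\psi*(1+|\cdot|)^{-10}$, because the $\sigma_j$ are
supported in the unit disc. Integrating this along a curve and tiling the
plane by translates of $U_i$, we obtain:
\begin{equation}\label{arc}
\int_\Gamma\psi\,d\ell\lesssim W_i
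\end{equation}
for every segment or parabolic arc $\Gamma$ in a translate of $CU_i$,
where $d\ell$ is arc length.

Split $W_i=\sum_\rho W_{i,\rho}$ over dyadic $1\le\rho\le2J$, according to
the regions $|w|\le M$ for $\rho=1$ and $M\rho/2<|w|\le M\rho$ otherwise.
By~(\ref{en}), $W_{i,\rho}\lesssim\rho^d$. A point of the region with
index $\rho$ lies in $O(J/\rho)$ of the rectangles, so
$J^{-1}\sum_iW_{i,\rho}\lesssim\rho^{d-1}$. Minkowski's inequality now
yields:
\begin{equation}\label{W}
\Big(\frac1J\sum_iW_i^{4/3}\Big)^{3/4}\lesssim\sum_\rho\rho^{d-3/4}\lesssim1.
\end{equation}

\medskip\noindent\textit{Step 3: Bad arcs.} Call $i$ \textit{bad} if
$W_i>R^\epsilon$, and \textit{good} otherwise. By~(\ref{W}), the
proportion of bad indices is $O(R^{-4\epsilon/3})$.
Differentiating~(\ref{square}) at the midpoint of $I_i$ shows that the
points of the unit disc with $\vartheta(z)\in I_i$ lie in a strip of width
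$O(1/J)$ orthogonal to $e_i$. Since $|\hat\sigma|\le\psi$, Esseen's
inequality and~(\ref{arc}) give:
\begin{equation*}
\sigma\{\vartheta\in I_i\}\lesssim\frac1J\int_{-J}^J\psi(se_i)\,ds\lesssim\frac{W_i}{J}.
\end{equation*}
By~(\ref{loc}), the inequalities of H\"older and Young, and~(\ref{W}):
\begin{equation}\label{bad}
\sum_{i\text{ bad}}\|p_{I_i}\|_1\lesssim\frac1J\sum_{i\text{ bad}}\sum_{i'}
\frac{W_{i'}}{1+|i-i'|}\lesssim R^{-\epsilon/3}\log(2R).
\end{equation}

\medskip\noindent\textit{Step 4: Few arcs carry large values.} Fix $\tau$
and $j$. We show that $|\hat\sigma_j|$ exceeds $R^{-\epsilon}$ somewhere
on at most $O(R^{d/3+3\epsilon})$ of the arcs $\tau\gamma(I_i)$. We may
assume that $J\ge2$, so that $J^2\le4R/m$. Keeping indices of one parity,
it is enough to bound the number $L$ of points in a $1/J$-separated set
$\{\theta_l\}$ with $|\hat\sigma_j(\tau\gamma(\theta_l))|>R^{-\epsilon}$.
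For suitable $c_l$ of modulus $1$, the function
$f(z):=\sum_lc_le^{\ii\tau\gamma(\theta_l)\cdot z}$ satisfies:
\begin{equation*}
(LR^{-\epsilon})^6\le\Big|\int f\,d\sigma_j\Big|^6\le\int|f|^6\,d\sigma_j.
\end{equation*}
The frequencies of $f$ are $O(\tau)$, so $|f|^6\lesssim|f|^6*\eta_\tau$
with $\eta_\tau(z):=\tau^2(1+\tau|z|)^{-10}$. By~(\ref{H}), we have
$\sigma_j*\eta_\tau(z)\lesssim R^d(1+|z|)^{-10}$. Hence:
\begin{equation*}
\int|f|^6\,d\sigma_j\lesssim R^d\sup_z\int_{B(z,1)}|f|^6.
\end{equation*}
In the variables $\xi_1:=2\tau(x/a-y/b)$ and $\xi_2:=-\tau y/(bm)$, the
modulus of $f$ is that of the sum in (R3). The inverse linear map has norm
$O(m/R)$, so squares of side $J^2$ correspond to parallelograms of bounded
diameter. Tiling by these parallelograms, we see from (R3) that the
supremum is $O(R^\epsilon L^3)$. Thus $L^3\lesssim R^{d+7\epsilon}$, as
required.

\medskip\noindent\textit{Step 5: Good arcs.} Let $E$ be the union of the
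good intervals. We always have $|\hat\sigma|\le\psi$. On an arc that is
not counted in Step~4 for any $j$, we even have
$|\hat\sigma|\le R^{-\epsilon(k-2)}\psi\le\psi/R$. So~(\ref{geom})
and~(\ref{arc}) give, for each $\tau$:
\begin{equation*}
\frac\tau m\int_E|\hat\sigma(\tau\gamma(\theta))|\,d\theta
\lesssim R^\epsilon\left(R^{d/3+3\epsilon}+J/R\right)\lesssim R^{d/3+4\epsilon}.
\end{equation*}
The map $(\tau,\theta)\mapsto\tau\gamma(\theta)$ is injective, with
Jacobian comparable to $R$. By~(\ref{en}):
\begin{equation*}
\int_{MR/2}^{2MR}\int_E|\hat\sigma(\tau\gamma(\theta))|\,d\theta\,d\tau\lesssim R^{d-1}.
\end{equation*}
Multiplying these bounds and using Plancherel's theorem, we get:
\begin{equation*}
\|p_E\|_2^2\lesssim R^{4d/3-1+4\epsilon}=R^{-2\epsilon}.
\end{equation*}
The measure $\nu$ lives on an interval of bounded length, and the integral
of $|p|$ outside the $1$-neighborhood of that interval is $O(1/R)$. Hence
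$\|p\|_1\lesssim R^{-1}+\|p_E\|_2+\|p-p_E\|_1$. Step~1 and~(\ref{bad})
bound the last term, and the proof is finished.
\end{proof}

\paragraph{The limit theorem.}

Let $a_n,b_n=O(\sqrt n)$ be real sequences. Put $\bar a_n:=1+|a_n|$,
$\bar b_n:=1+|b_n|$ and $\bar m_n:=\min(\bar a_n,\bar b_n)$. We consider
functions of the following two forms, with arbitrary constants $r_n$:
\begin{align}
\Phi_n(x,y)&=\bar a_n\,\frac{y+b_n}{x+a_n}-\kappa_nx+r_n,
\qquad\kappa_n=O(1),\quad b_n=O(\bar a_n),\label{form1}\\
\Phi_n(x,y)&=\frac{\bar b_n\bar m_n}{\bar a_n^2}\,
\frac{(x+a_n)|x+a_n|}{y+b_n}+r_n.\label{form2}
\end{align}
The index $n$ may run through any sequence of integers tending to
infinity.

\begin{theo}\label{th3}
Assume Condition (A). Let $\Phi_n$ converge to $\Phi$ locally in $C^1$ on
an open set that carries $\zeta$ and on which $\nabla\Phi\ne0$. Suppose
that either~\eqref{form1} holds and $\Delta(F)>1$, or~\eqref{form2} holds
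and $\Delta(F)>5/4$. Then $\Phi(\zeta)$ has a density and:
\begin{equation*}
\Phi_n(\zeta_n)\tv\Phi(\zeta).
\end{equation*}
\end{theo}

\begin{proof}
Choose $d$ with $2-d<\Delta(F)$, and with $d<1$ or $d<3/4$ respectively.
Take $k$ from Theorem~\ref{th1} or Theorem~\ref{th2}. Some $G^{*q}$
dominates a $(2-d)$-Frostman measure $\lambda$. In particular, $F$ is not
purely atomic. Let $\nu_n$ be the law of $\Phi_n(\zeta_n)$. We first show
that for each $\eta\in(0,1/10)$ and all large $n$:
\begin{equation}\label{mod}
\omega(\nu_n,h)\le8\eta+C_\eta(\sqrt n\,|h|)^c,\qquad h\in\R.
\end{equation}
In the proof of~(\ref{mod}), implicit constants may depend on $\eta$ but
not on $n$.

Split the sample into $k$ blocks of sizes $n_j=n/k+O(1)$. Correspondingly,
write $\zeta_n=\sum_j\zeta_{n,j}$ with independent summands. Center the
first $k-1$ blocks as in~(\ref{condA}) and put the remaining centering
into the last block. Then every sequence $(\zeta_{n,j})_n$ is tight.

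For an integer $L$, the positive measure $G^{*qL}-(G^{*q}-\lambda)^{*L}$
has mass $1-(1-\|\lambda\|)^L$ and is at most $L\,\lambda*G^{*q(L-1)}$.
For a large fixed $L$, it follows that $G^{*n_j}$ has a part of mass at
least $1-\eta/(2k)$ that is dominated by $L\,\lambda*G^{*(n_j-q)}$. By
Lemma~\ref{lstone} and the compact support of $\lambda$, this part gives
mass $O(\rho^{2-d}/(A_nB_n))$ to each disc of radius $\rho\le1$. An
ellipse with semi-axes $rA_n$ and $rB_n$ is covered by
$O(r^2A_nB_n/\rho^2)$ discs of radius $\rho=\min(1,r\sqrt n)$. After
normalization, our part therefore satisfies~(\ref{H}) with $\sqrt n$ in
the place of $M$. By tightness, we can restrict it to a fixed disc and
keep mass at least $1-\eta/k$.

Since $\zeta$ has a density, there is $s>0$ such that, for large $n$, the
set:
\begin{equation*}
\{|x+a_n|\le2s\}\cup\{|y+b_n|\le2s\}
\end{equation*}
has probability at most $\eta$ under $\zeta_n$. Cut each of the $k$
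measures along a grid of mesh $\eta s/k$. Their convolution becomes a sum
of a bounded number of convolutions of pieces. Each of these lives within
distance $\eta s$ of the sum $(x_0,y_0)$ of the centers of its squares.
Discard the terms with $|x_0+a_n|<s$ or $|y_0+b_n|<s$. The total mass lost
so far is at most $2\eta$.

In each remaining term, center the pieces, dilate by $1/(\eta s)$, and
reflect the coordinates if necessary. We arrive at the setting of
Theorem~\ref{th1} or Theorem~\ref{th2}, with $K$ independent of $n$ and:
\begin{equation*}
a=\frac{|x_0+a_n|}{\eta s}\asymp\bar a_n,\qquad
b=\frac{|y_0+b_n|}{\eta s}\asymp\bar b_n.
\end{equation*}
Condition~(\ref{H}) holds because $\max(a,b)\lesssim\sqrt n$. The function
$\Phi_n$ becomes an affine function of the map in that theorem, with a
slope whose modulus is comparable to $1$. As $a,b\ge1/\eta$, the weight in
either theorem differs from $1$ by at most $2\eta$. Adding up the terms
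gives~(\ref{mod}).

Now fix $R\ge1$. Let $\xi$ be as in Lemma~\ref{lstone} and put
$\tilde\zeta_n:=\zeta_n+\xi/(R^2\sqrt n)$. By Lemmas~\ref{lstone}
and~\ref{lmap}, the law $\tilde\nu_n$ of $\Phi_n(\tilde\zeta_n)$ converges
in norm to the law $\nu$ of $\Phi(\zeta)$, and $\nu$ has a density. Let
$g_n$ be the centered normal law with standard deviation $1/(R\sqrt n)$.
Then $\|\tilde\nu_n*g_n-\nu\|\rightarrow0$, while~(\ref{mod}) gives
$\|\nu_n-\nu_n*g_n\|\le8\eta+C_\eta R^{-c}$. Finally:
\begin{equation*}
\|(\nu_n-\tilde\nu_n)*g_n\|\le
\E\min\left(2,R\sqrt n\,|\Phi_n(\zeta_n)-\Phi_n(\tilde\zeta_n)|\right)
\rightarrow\E\min\left(2,\frac{|\nabla\Phi(\zeta)\cdot\xi|}{R}\right).
\end{equation*}
Let $n\rightarrow\infty$, then $R\rightarrow\infty$, and then
$\eta\downarrow0$.
\end{proof}

\section{Applications to Risk Measures}\label{appl}

Let $X_1$ be positive and not purely atomic. Assume that it is of
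Pareto-type with index $\alpha$, or that $\mu_4<\infty$. We group the
latter case with $\alpha\ge4$. Condition (A) then holds by Theorem~3 of
Omey~\cite{Omey} and the remarks that follow it, with $z_n=(a_n,b_n)$ and
the following constants.

\paragraph{Case 1: $\alpha\in(0,1)$.} Here $n(1-F(A_n))\rightarrow1$,
$B_n=A_n^2$ and $a_n=b_n=0$. Both coordinates of $\zeta$ are positive.

\paragraph{Case 2: $\alpha\in[1,2)$.} The sequences $A_n,B_n,b_n$ are as in
Case~1, and the second coordinate of $\zeta$ is positive. We have
$a_n=n\mu_1/A_n$, with $\E\min(X_1,A_n)$ in the place of $\mu_1$ if
$\alpha=1$. Thus $a_n\rightarrow\infty$ and $a_n=o(\sqrt n)$.

\paragraph{Case 3: $\alpha\ge2$.} Here
$A_n^2\sim n\,\E[X_1^2;X_1\le A_n]$. Further,
$n(1-F(\sqrt{B_n}))\rightarrow1$ if $\alpha<4$, and
$B_n^2\sim n\,\E[X_1^4;X_1^2\le B_n]$ otherwise. We have $a_n=n\mu_1/A_n$
and $b_n=n\mu_2/B_n$, with $\E\min(X_1^2,B_n)$ in the place of $\mu_2$ if
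$\alpha=2$. Both $a_n$ and $b_n$ tend to infinity and are $O(\sqrt n)$.

\medskip
In all three cases, $b_n/\bar a_n$ and $\bar a_nA_n^2/(nB_n)$ have finite
limits. These are positive if $\mu_4<\infty$ and zero otherwise.

\subsection{Sample Dispersion}

\begin{theo}\label{thD}
Assume that $X_1$ is positive, and that it is of Pareto-type or satisfies
$\mu_4<\infty$.
\begin{itemize}
\item[$(a)$] If $\Delta(F)>1$, then $D_n$ and $C_n$ have total variation
limits. This holds if $\dim F>1/3$, or if $F$ dominates an Ahlfors regular
measure.
\item[$(b)$] If $\Delta(F)<1$, then $D_n$ and $C_n$ are singular for every
$n$.
\end{itemize}
\end{theo}

\begin{proof}
$(a)$ With $(x,y)=\zeta_n$ and $\kappa_n:=\bar a_nA_n^2/(nB_n)$, we have:
\begin{equation*}
\frac{\bar a_nA_n}{B_n}\,D_n=\bar a_n\,\frac{y+b_n}{x+a_n}-\kappa_n(x+a_n).
\end{equation*}
This is of the form~(\ref{form1}). In Case~1, it converges locally in
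$C^1$ to $y/x$ on the positive quadrant. In Cases~2 and~3, after
subtraction of its value at the origin, it converges locally in $C^1$ to
$y-x\lim_n(b_n/a_n+\kappa_n)$. Theorem~\ref{th3} applies. For $C_n$, take
$\kappa_n=0$. The last statement follows from Lemma~\ref{ldim}.

$(b)$ Both statistics are locally Lipschitz functions of $(S_n,Q_n)$, and
such functions map sets of dimension less than $1$ to Lebesgue null sets.
\end{proof}

\subsection{Sample Coefficient of Variation}

\begin{theo}\label{thV}
Assume that $X_1$ is positive, and that it is of Pareto-type or satisfies
$\mu_4<\infty$. If $\Delta(F)>5/4$, then $T_n$ and $V_n$ have total
variation limits. This holds if $\dim F>5/12$, or if $F$ dominates an
Ahlfors regular measure.
\end{theo}

\begin{proof}
In Cases~1 and~2, put $Y_n:=1/(\bar a_n^2T_n)$. As a function of
$\zeta_n$, this has the form~(\ref{form2}), with the limit $x^2/y$ or
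$1/y$ respectively. By Theorem~\ref{th3}, $Y_n$ converges in total
variation to a positive variable with a density.

In Case~3, put $Y_n:=(1+x/a_n)^2/(1+y/b_n)$ with $(x,y)=\zeta_n$. Up to a
factor tending to $1$, the function $\bar m_n(Y_n-1)$ has the
form~(\ref{form2}). Its limit is the nonzero linear form
$2x\lim_n(\bar m_n/a_n)-y\lim_n(\bar m_n/b_n)$. So $\bar m_n(Y_n-1)$
converges in total variation to a variable with a density.

In every case, there are constants $\rho_n$ such that:
\begin{equation*}
nT_n=\frac{\rho_n}{Y_n},\qquad V_n=\sqrt{\rho_n}\,\sqrt{\frac1{Y_n}-\frac1{\rho_n}}.
\end{equation*}
They tend to infinity in Cases~1 and~2, and to
$\mu_2/\mu_1^2\in(1,\infty]$ in Case~3. Let $g_n(v)$ be $1/v$ or
$\sqrt{1/v-1/\rho_n}$. Apply Lemma~\ref{lmap}$(a)$ to $g_n$ in Cases~1
and~2, and to $v\mapsto\bar m_n(g_n(1+v/\bar m_n)-g_n(1))$ in Case~3.
Lemma~\ref{ldim} gives the last statement.
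\end{proof}

Random sample sizes require no further work. Let $\Theta_n$ be a statistic
covered by Theorem~\ref{thD}$(a)$ or Theorem~\ref{thV}, with
$(\Theta_n-\beta_n)/\gamma_n\tv Y$. The scaling sequences $\gamma_n$ in the
proofs are regularly varying, say with index $\rho$. If $N(t)$ is
independent of the sample and $N(t)/t\cd\Lambda>0$, then
Lemma~\ref{lmap}$(b)$ gives:
\begin{equation*}
\frac{\Theta_{N(t)}-\beta_{N(t)}}{\gamma_{N(t)}}\tv Y
\quad\text{and}\quad
\frac{\Theta_{N(t)}-\beta_{N(t)}}{\gamma_{\lfloor t\rfloor}}\tv\Lambda^\rho\,Y
\quad\text{as}\quad t\rightarrow\infty
\end{equation*}
with $\Lambda$ and $Y$ independent.

Student's statistic is, up to a constant factor, the signed reciprocal of
the sample coefficient of variation. Our method also covers its central
case, without any assumption of regular variation.

\begin{theo}\label{tht}
Let $X_1$ be real with $\mu_1=0$ and $\mu_2<\infty$. If $\Delta(F)>5/4$,
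in particular if $\dim F>5/12$, then:
\begin{equation*}
S_n\sqrt{\frac{n-1}{nQ_n-S_n^2}}\tv\mathrm N(0,1).
\end{equation*}
The statistic may be given any value when its denominator vanishes.
\end{theo}

\begin{proof}
For large $L$, the conditional law $F_L$ of $X_1$ given $|X_1|\le L$ has
$\Delta(F_L)>5/4$, by the countable stability of Hausdorff dimension. It
satisfies Condition (A) with $A_n=B_n=\sqrt n$ and centering at the mean.
Let $\zeta$ be the corresponding limit, and put $p:=F([-L,L])$.

Condition on the positions and values of the observations outside
$[-L,L]$. Let $n'$ be the number of remaining observations, and write
$\sqrt{n'}\,(a,b)$ for the conditional mean of $(S_n,Q_n)$. This
conditional mean is a sum of $n$ i.i.d.\ vectors with mean $(0,\mu_2)$,
whose first coordinates have finite variance. Hence:
\begin{equation*}
(n'/n,\ a,\ b/\sqrt{n'})\cd(p,\ a_\infty,\ \mu_2/p)
\end{equation*}
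for a finite random variable $a_\infty$. The conditional law of
$S_n|S_n|/Q_n$ depends only on $(n',a,b)$. It is that of
$\sqrt{n'}\,(x+a)|x+a|/(y+b)$, where $(x,y)$ is the vector $\zeta_{n'}$
built from $F_L$.

By Skorokhod's representation, we may assume that the triple converges
almost surely. Theorem~\ref{th3} with~(\ref{form2}) shows that the
conditional law converges in norm to that of
$(p/\mu_2)(x+a_\infty)|x+a_\infty|$, with $(x,y)=\zeta$. Averaging and
taking signed square roots, we find that $S_n/\sqrt{Q_n}$ converges in
total variation. By the central limit theorem, the limit is standard
normal. It remains to apply Lemma~\ref{lmap}$(a)$ with
$g_n(v)=v\sqrt{(n-1)/(n-v^2)}$.
\end{proof}

\subsection{Sharpness}

The following construction adapts the arithmetic progression examples
familiar from~\cite{Opar,OPP}.

\begin{theo}\label{thsharp}
For every $\alpha>0$, there are continuous distributions $F_2$ and $F_3$
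on $(0,\infty)$, of Pareto-type with index $\alpha$, such that:
\begin{itemize}
\item[$(a)$] $\dim F_3=1/3$, and under $F_3$ the statistics
$C_n,D_n,T_n,V_n$ are singular for every $n$;
\item[$(b)$] $\dim F_2=1/2$, and under $F_2$ the sums $S_n,Q_n$ and the
sample variance are singular for every $n$.
\end{itemize}
There are also such distributions with bounded support.
\end{theo}

\begin{proof}
Let $\ell\in\{2,3\}$. Put $p_1:=2$, $q_j:=\ell p_j+j$ and
$p_{j+1}:=q_j^2$. Define $Y:=\sum_{i\ge1}\varepsilon_i2^{-i}$, where
$\varepsilon_i=0$ if $p_j<i\le q_j$ for some $j$, and the other digits are
independent fair bits. Let $F_\ell$ be the law of $Z+Y$, where $Z$ is an
independent positive integer variable. We take
$\mathbb P[Z>i]=i^{-\alpha}$ for $i\ge1$ in the Pareto-type case, and
$Z=1$ in the bounded case.

The free digits have lower density $1/\ell$. Thus $F_\ell$ gives mass
$O(r^s)$ to intervals of length $r$, for every $s<1/\ell$. On the other
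hand, $X_1$ lies within $2^{-q_j}$ of $2^{-p_j}\mathbb Z$ for every $j$.
Hence $\dim F_\ell=1/\ell$.

Fix $n$ and restrict to the event that all observations are below a given
bound. Then $(S_n,Q_n)$ is bounded and lies within $O(2^{-q_j})$ of
$2^{-p_j}\mathbb Z\times2^{-2p_j}\mathbb Z$. If $\ell=3$, its range is
covered by $O(2^{3p_j})$ discs whose radii add up to $O(2^{-j})$. The
range has zero one-dimensional Hausdorff measure, so its images under the
smooth maps defining $C_n,D_n,T_n$ are null. The same then holds for
$V_n$.

If $\ell=2$, each of $S_n$, $Q_n$ and $nQ_n-S_n^2$ lies within
$O(2^{-q_j})$ of $2^{-2p_j}\mathbb Z$. Its range is covered by intervals
of total length $O(2^{-j})$. Letting the bound increase to infinity
completes the proof.
\end{proof}

Countable mixtures of singular laws are singular, so these examples apply
to random sample sizes as well.

\section{Conclusion}\label{ccl}

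For positive observations of Pareto-type or with a finite fourth moment,
Theorems~\ref{thD} and~\ref{thsharp} identify $1/3$ as the critical
dimension for the sample dispersion. Every distribution of larger
dimension gives a total variation limit, and some distributions of
dimension $1/3$ do not. For an individual $F$ in this class,
Theorem~\ref{thD} decides the question unless $\Delta(F)=1$.

For $T_n$ and the sample coefficient of variation, we have placed the
critical dimension between $1/3$ and $5/12$. We expect the value $1/3$,
but have not proved it. It would follow from an extension of
Theorem~\ref{th2} to all $d<1$, with $k$ allowed to depend on $d$.

\end{document}
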